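# LIMITS OF OPTIMIZATION VIA PAIRWISE ORDINAL COMPARISON AND VISIT COUNTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ólafsson and Shi (1999) assert that the nested partitions method converges with probability one if regions containing the optimum win their pairwise comparisons at least half of the time. We study what this condition can guarantee for any finite-state search that makes boundedly many independent runs per iteration and reports its most visited solution. We impose the condition on disjoint regions of the partition, with one sample point per region and no exactly even comparisons. For a single split into $M$ solutions, the best worst-case probability of convergence is exactly $q/M+2^{-q}$, where $q=\lfloor\log_2M\rfloor$. For an $M$-ary partition it is one if $M=2$, and otherwise decays exponentially in the depth. For $M=3$ we find the exact base, about $0.907$. Finally, we let the condition cover surrounding regions too. With independent, untied estimates and an irreducible chain, a pairwise probability $p$ guarantees convergence of the nested partitions method, for all depths and sampling schemes, if and only if $p^M+p\ge1$.

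## 1 INTRODUCTION

Many methods for discrete simulation optimization spend a fixed effort in each iteration, move as a Markov chain, and report the solution visited most often. Examples include the random searches of Andradóttir (1995, 1996) and the *nested partitions* (NP) method (Shi and Ólafsson, 2000a,b). Ólafsson and Shi (1999, Theorem 1) proposed a very weak condition for convergence of the NP method: a region containing the optimum should be at least as likely to win as to lose against a region that does not contain it. Other work has added ranking and selection to each iteration (Ólafsson, 1999), replaced visit counts by accumulated averages (Andradóttir, 1999), and corrected bounds on the number of NP iterations (Wu, 2021). These results concern particular algorithms.

Here we ask what the pairwise condition guarantees when the algorithm is chosen as well as possible. We allow any finite number of states and any bounded effort per iteration, and keep the visit-count estimator. We show that on suitable problems every such search is no better than a random nested bisection of the solutions whose tests are parities of pairwise outcomes. For the problem class of Definition 1, this gives the exact optimal guarantee at depth one and the exact exponential rate for ternary partitions. For other branching factors it gives the base of the exponential within a factor of eight.

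Two lines of earlier work are closest. Steinhaus and Trybuła (1959) and Blyth (1972) found paradoxes of pairwise comparison; in particular, the pairwise winner can be the least likely to win a simultaneous comparison. That defeats one selection rule. Minsky and Papert (1969) showed that polynomials of bounded degree cannot represent the conjunction of two majorities in sign, and Sherstov (2013) determined the order of the required degree. Those results concern error-free answers to a two-way question. We need the best success probability among many alternatives, and know of no earlier bound of this kind for all finite-state searches. Our use of polynomials to analyze finite memory follows Leighton and Rivest (1986).

Section 2 defines the problems and methods. Section 3 proves the bounds and then finds the correct pairwise threshold for the NP rule itself. Section 4 discusses the scope of the results.

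## 2 OPTIMIZATION METHODOLOGY

We minimize a function $J$ with a unique minimizer $\theta_{opt}$ over a set $\Theta$ of $N=M^d$ solutions, where $M\ge2$ and $d\ge1$. A *run* at $\theta$ returns $L_t(\theta)$, the average over a fixed time $t$ of a regenerative process with steady-state mean $J(\theta)$. Runs are independent and may be biased. All logarithms have base two.

### 2.1 Problems and Search Methods

The set $\Theta$ has depth zero. Each region of depth less than $d$ is split into $M$ subregions of equal size. The resulting sets are the *valid regions*, and a region is *good* if it contains $\theta_{opt}$. A sampling scheme draws points $\mathcal D_\sigma$ from a region $\sigma$ and forms

$$\hat I(\sigma)=\min_{\theta\in\mathcal D_\sigma}L_t(\theta).$$

Unless stated otherwise, $\mathcal D_\sigma$ is one uniformly chosen point. For independent estimates, the *margin* of $\sigma$ over $\eta$ is

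$$\mu(\sigma,\eta)=P[\hat I(\sigma)<\hat I(\eta)]-P[\hat I(\sigma)>\hat I(\eta)].$$

Condition (10) of Ólafsson and Shi (1999) says that $\mu(\sigma,\eta)\ge0$ whenever $\sigma$ and $\eta$ are valid and only $\sigma$ is good. We use it for disjoint regions, since the NP method never compares overlapping ones, and we exclude zero margins.

**Definition 1** *A problem is* strict *if, for all disjoint valid regions $\sigma$ and $\eta$, the margin $\mu(\sigma,\eta)$ is nonzero, and is positive when $\sigma$ is good.*

**Definition 2** *A* search method *has finitely many states, including an initial state. Each state is marked with at most one solution. In each iteration the method makes a bounded number of runs and then moves to a state. Its choices may be adaptive and randomized, but depend on earlier iterations only through the current state. Its estimate $\hat\theta_n$ is the solution whose states have been visited most often in $n$ iterations, with ties broken in a fixed order.*

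The NP method with bounded sample sizes is one example. In general, a search method may ignore the partition and the sampling scheme, and may use the numerical values of its runs.

**Definition 3** *The* optimal guarantee *is*

$$V(M,d)=\sup_{\text{search methods}}\ \inf_{\text{strict problems}}P[\hat\theta_n=\theta_{opt}\text{ for all large }n].$$

### 2.2 Bisection Trees

Let $E$ be the set of pairs of distinct subregions of a common region. Write each pair in a fixed order as $e=(\sigma_e,\eta_e)$. A vector $s\in\mathbf F_2^E$ names a winner in every pair, with $s_e=0$ meaning $\sigma_e$.

**Definition 4** *A* bisection tree *is a finite binary decision tree whose leaves carry distinct solutions. It is a* comparison tree *if each test reads the sign of the margin of two disjoint valid regions. It is a* parity tree *if each test is a vector $b\in\mathbf F_2^E$ and reads $b\cdot s$.*

Parity tests are standard in learning theory (Kushilevitz and Mansour, 1993). The essential restriction here is that no solution appears on two leaves.

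To *prune* a leaf, we replace its parent by the other subtree of that parent. Inputs that reached another leaf still reach it. A parity test in the span of its predecessors has a known outcome and can be removed, so we assume that the tests on each path are linearly independent.

Let $U_\theta\subseteq\mathbf F_2^E$ be spanned by the pairs that have a member containing $\theta$. Under the law $P_\theta$, that member wins each such pair, and the other coordinates of $s$ are independent fair bits.

**Definition 5** *The* score *of a parity tree is $N^{-1}\sum_\theta m_\theta$, where $m_\theta=P_\theta[\text{the tree returns }\theta]$.*

Suppose that the tests preceding a node span $X$. We call its test $b$ *forced for $\theta$* if $b\in X+U_\theta$. Equivalently, adding $b$ to $X$ raises $\dim(X\cap U_\theta)$ by one. Under $P_\theta$, a forced outcome is determined by the earlier outcomes, and any other outcome is conditionally fair. Hence

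$$P_\theta[\text{the node is reached}]\in\{0,\ 2^{-\dim X+\dim(X\cap U_\theta)}\}.\tag{1}$$

## 3 CONVERGENCE ANALYSIS

We first relate search methods to bisection trees, and then determine how well such trees can perform.

### 3.1 Reduction to Bisection

**Theorem 1** *(a) For every probability distribution on finitely many comparison trees, some search method draws a tree from it and, on every strict problem, converges almost surely to the output of that tree.*

*(b) $V(M,d)$ is at most the largest score of a parity tree.*

*Proof:* (a) The method draws a tree in its first transition and stores it in its state. For a leaf $\theta$, let $y_1,\dots,y_h$ be the margins tested on its path, signed so that a positive value leads toward $\theta$. Put

$$F_\theta=\sum_{j=1}^h2^{-j}y_1\cdots y_j=\frac{y_1}{2}(1+F'_\theta),$$

where $F'_\theta$ is the same expression with the first test omitted. Since $|F'_\theta|<1$, the leaves on the side selected by the first test have positive values and the others have negative values. On the selected side, $F$ and $F'$ give the same ordering. By induction, the output of the tree is the unique maximizer of $F$.

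From an unmarked central state, choose a leaf $\theta$ uniformly and perform each comparison on its path once, independently. Substituting the observed signs for the margins gives an unbiased estimate $\hat F_\theta\in(-1,1)$. With probability $(1+\hat F_\theta)/2$, visit a state marked $\theta$ and then return. Otherwise stay in the central state. The visit frequencies of the leaves are proportional to $1+F_\theta$, which proves (a).

(b) *The problems.* Number the pairs $1,\dots,|E|$ and take $x\in(-1,1)^E$. A run at $\phi$ chooses $e$ uniformly and returns

$$Z=5e+\begin{cases}-\xi,&\phi\in\sigma_e,\\0,&\phi\in\eta_e,\\2\zeta,&\text{otherwise,}\end{cases}\tag{2}$$

where $\xi$ and $\zeta$ are random signs with means $x_e$ and $0$.

Consider runs at two different solutions. The cases in which they choose different pairs cancel in the margin, by symmetry. If both choose $e$, the contribution is zero unless one solution lies in $\sigma_e$ and the other in $\eta_e$. Exactly one pair has this property. Therefore

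$$\mu(\sigma,\eta)=x_e/|E|^2\qquad\text{for all valid }\sigma\subseteq\sigma_e,\ \eta\subseteq\eta_e.$$

Draw $\theta$ uniformly, draw $s$ from $P_\theta$, and set

$$x_e=(-1)^{s_e}\varepsilon^{a_e},\tag{3}$$

where $\varepsilon\in(0,1)$ and the positive integers $a_e$ are chosen below. Let $J(\phi)$ be $d$ minus the depth of the smallest valid region containing $\phi$ and $\theta$. To realize these data, use independent cycles of length $2t$, with cost rate $Z$ on the first half and $2J(\phi)-\mathbf EZ$ on the second. This is a strict problem with optimum $\theta$.

*The chain.* Fix a search method. The law (2) is affine in $x$ and has a fixed support. Thus the transition probabilities are polynomials in $x$, and the closed communicating classes do not depend on $x$.

Choose a reference state in each closed class. Let $H$ be the sequence of states up to the first visit to a reference state. It is almost surely finite, and the probability of each of its values is continuous in $x$. By Scheffé's lemma, the law of $H$ converges in total variation, as $x\to0$, to its law at $x=0$.

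The Markov chain tree theorem (see Leighton and Rivest, 1986) applies to each closed class. It states that the stationary probability of a state is proportional to the sum, over spanning trees directed toward that state, of the products of their transition probabilities. Within a class, the visit frequencies of the solutions $\phi$ are therefore proportional to polynomials $W_\phi(x)$.

Choose the $a_e$ so that the finitely many monomials $x^\alpha$ in these polynomials, over all classes, have distinct weights $\sum_ea_e\alpha_e$. Under (3), the sign of $x^\alpha$ is $(-1)^{\alpha\cdot s}$, and for small $\varepsilon$ lighter monomials dominate heavier ones. This device is familiar from fans of orderings in real algebraic geometry (Andradas, Bröcker, and Ruiz, 1996).

*The tree.* Given $H$, use the polynomials of its class and start with $I=\Theta$. If the $W_\phi$, $\phi\in I$, are all the same polynomial, create a leaf. Label it with the member of $I$ visited most often during $H$, breaking ties in the fixed order.

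Otherwise, find the lightest monomial $x^\alpha$ whose coefficient varies over $I$, and test $\alpha$ modulo two. On outcome $0$, continue with the members of $I$ that have the largest coefficient. On outcome $1$, continue with those that have the smallest. These sets are disjoint, so the result is a parity tree $T_H$. For small $\varepsilon$, uniformly in $s$ and $H$, every maximizer of $W_\phi(x)$ belongs to the terminal set reached by $s$.

Suppose that, given $H$, the estimate converges to $\theta$ with positive probability. Then $\theta$ maximizes $W_\phi(x)$, so it lies in that terminal set $I$. For $\phi\in I$, observe the visit count of $\theta$ minus that of $\phi$ at successive returns to the reference state. This is a random walk, with mean zero because $W_\theta=W_\phi$.

A nondegenerate random walk with mean zero has lower limit $-\infty$ almost surely (Chung and Fuchs, 1951). Hence all these walks are constant. It follows that $\theta$ already led $I$ at the end of $H$, that is, $T_H(s)=\theta$.

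The probability of convergence to $\theta$ is thus at most $P[T_H(s)=\theta]$. Replacing the law of $H$ by its law at $x=0$ changes this by $o(1)$ as $\varepsilon\to0$, and makes $H$ independent of $(\theta,s)$. The average over $(\theta,s)$ is then at most the largest score plus $o(1)$. Some problem does no better than this average, which proves (b). ∎

The problems in this proof have an optimal partition in the sense of Ólafsson and Shi (1999, Definition 6). The obstruction is therefore not caused by overlap in performance between regions.

For methods that use only the ranks of their runs, the problems can also be made unbiased. Replace each value $y$ by

$$g(y)=\mathbf E\,\mathrm{sgn}(y-L_t(\theta_{opt}))+\delta y,\qquad\delta>0.$$

This preserves all ranks. The new mean at $\phi$ exceeds that at $\theta_{opt}$ by $\mu(\{\theta_{opt}\},\{\phi\})+O(\delta)$. For small $\delta$, we may thus take the new means as $J$.

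### 3.2 A Single Partition

The following lemma limits how many candidates a set of parity tests can examine.

**Lemma 1** *Let $X_1,\dots,X_n$ be subspaces of $\mathbf F_2^E$. If each coordinate vanishes identically on all but at most two of them, then*

$$\sum_i\dim X_i\le2\dim(X_1+\dots+X_n).$$

*Proof:* For each $i$, choose $\dim X_i$ coordinates onto which $X_i$ projects bijectively. Call such a coordinate *forward* if it vanishes on all $X_j$ with $j<i$, and *backward* if it vanishes on all $X_j$ with $j>i$. Every chosen coordinate has at least one of these properties.

When the subspaces are added in increasing order, $X_i$ raises the dimension by at least its number of forward coordinates. In decreasing order, the same holds for backward coordinates. Adding the two bounds proves the lemma. ∎

**Theorem 2** *Let $q=\lfloor\log M\rfloor$. Then*

$$V(M,1)=v(M):=\frac qM+2^{-q}.$$

*Proof:* For the upper bound, fix a parity tree and let $s$ be uniform on $\mathbf F_2^E$. All expectations in this part use that law. Let $X$ be the span of the tests on the path taken, and let $h=\dim X$ be its length.

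Let $R_\theta$ be the $P_\theta$-probability of the leaf reached, divided by its uniform probability $2^{-h}$. Then $\mathbf ER_\theta=1$. The score equals $M^{-1}\mathbf ER_{out}$, where $out$ is the label of the leaf.

Call $\theta$ *eliminated* once the path reaches a node of $P_\theta$-probability zero, and let $D$ be the final number of eliminated solutions. By (1), $R_\theta\ge1$ unless $\theta$ is eliminated. Consequently,

$$\sum_\theta(R_\theta-1)\ge R_{out}-1-D,$$

and so $\mathbf ER_{out}\le1+\mathbf ED$.

A surviving solution can be eliminated only by a test that is forced for it, and such a test eliminates it with conditional probability $1/2$. The path contains $\dim(X\cap U_\theta)$ tests that are forced for $\theta$. Since $d=1$, each coordinate belongs to exactly two of the $U_\theta$. Lemma 1 gives

$$\mathbf ED\le\tfrac12\,\mathbf E\sum_\theta\dim(X\cap U_\theta)\le\mathbf Eh.$$

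Every integer $h$ satisfies $h\le q-1+2^{h-q}$. Moreover, $\mathbf E2^h$ is the number of leaves, which is at most $M$. Thus $\mathbf ER_{out}\le q+M2^{-q}$, and Theorem 1(b) gives $V(M,1)\le v(M)$.

For the lower bound, write $M=2^q+u$. Take a complete binary tree of height $q$ and split $u$ of its leaves, chosen uniformly. There are now $M-1$ internal nodes. Use an independent uniform permutation of the solutions to choose an initial champion and one challenger for each internal node. Each node compares the current champion with its challenger, and the winner becomes the champion. Label each leaf with the final champion.

A solution enters at only one place and must win every later comparison in order to label a leaf. The labels are therefore distinct. We call this random comparison tree a *ladder*.

On a fixed strict problem, reveal the solutions as they enter. Each is uniform among those not yet seen. There are $q+1$ entrants, and one more with independent probability $u/2^q$. The optimum is returned exactly when it enters, which has probability

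$$\frac{q+1+u/2^q}{M}=v(M).$$

Theorem 1(a) completes the proof. ∎

For example, $v(2)=1$, $v(3)=5/6$, $v(4)=3/4$ and $v(8)=1/2$. In general,

$$\frac{\log M}{M}\le v(M)\le\frac{1+\log M}{M}.$$

However large its fixed memory and effort, a search method can thus improve on a blind guess by only a logarithmic factor in the worst case.

### 3.3 Nested Partitions

In a deeper partition, one parity test can combine comparisons from many levels. Nevertheless, the losses at the different levels accumulate.

**Theorem 3** *For all $M\ge2$, $d\ge1$ and $\lambda\ge1$,*

$$v(M)^d\le V(M,d)\le\left(\frac1M\sum_{i=0}^{M-1}2^{-(\lambda-1)\lfloor i/2\rfloor}\right)^{d/\lambda}.\tag{4}$$

*In particular, $V(2,d)=1$, while $V(M,d)$ decays exponentially in $d$ for every $M\ge3$. Also, $V(M,d)\le(8v(M))^d$.*

*Proof:* For the lower bound, apply a ladder to the subregions of $\Theta$. Attach to each leaf an independent ladder for the subregions of its label, and continue to depth $d$. The final labels are distinct, and the optimum is returned with probability $v(M)^d$. Theorem 1(a) applies.

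For the upper bound, fix a parity tree and put

$$z=2^{1-\lambda},\qquad K=\sum_{i=0}^{M-1}z^{\lfloor i/2\rfloor}.$$

By Theorem 1(b) and the power mean inequality, it suffices to show that $\sum_\theta m_\theta^\lambda\le K^d$. Only solutions that label a leaf contribute. For such a solution $\theta$, let $X_\theta$ be the span of the tests leading to its leaf, and set

$$r(\theta)=\dim X_\theta-\dim(X_\theta\cap U_\theta).$$

*A coupling.* Give each node an independent fair *default* outcome. Let each $\theta$ walk down the tree, taking the forced outcome when the test is forced for it and the default otherwise. This walk has the law of the path under $P_\theta$. Let $G$ be the set of solutions that arrive at their own leaves. Then $P[\theta\in G]=m_\theta$, and (1) gives

$$\sum_\theta m_\theta^\lambda=\mathbf E\sum_{\theta\in G}z^{r(\theta)}.\tag{5}$$

We bound the last sum for every choice of defaults.

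*Separating the levels.* Let $S_j(\theta)$ be spanned by $U_\theta$ and by all pairs whose two members lie inside the depth-$j$ region containing $\theta$. These spaces decrease from $S_0(\theta)=\mathbf F_2^E$ to $S_d(\theta)=U_\theta$. Hence $r(\theta)=\sum_{j<d}r_j(\theta)$, where

$$r_j(\theta)=\dim(X_\theta\cap S_j(\theta))-\dim(X_\theta\cap S_{j+1}(\theta)).$$

Suppose that $\theta_1,\dots,\theta_n\in G$, with $n\ge2$, lie in distinct subregions $\sigma_1,\dots,\sigma_n$ of a region $\sigma$ of depth $j$. We claim that

$$\max_ir_j(\theta_i)\ge(n-2)/2.\tag{6}$$

Let $U$ be spanned by the pairs that have a member containing all of $\sigma$. The laws $P_{\theta_i}$ all prescribe the same outcomes on $U$.

Follow the $n$ walks from the root. Whenever the group being followed splits, keep the walks that take the default and drop the others. Their leaves are distinct, so eventually one index $a$ remains. Let $b$ be an index dropped at the last split.

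When $i$ is dropped, its outcome is forced. The test is therefore the sum of a vector in the span of the earlier tests and a vector $u_i\in U_{\theta_i}$. We have $u_i\notin U$, since otherwise $\theta_a$ would be forced to the same outcome. The node lies on the paths of both $\theta_a$ and $\theta_b$, so

$$u_i\in X_{\theta_a}\cap X_{\theta_b}.$$

Also, $u_i\in S_j(\theta_a)=S_j(\theta_b)$.

For $i\notin\{a,b\}$, delete the coordinates of $U$ from $u_i$ to obtain $u_i'\ne0$. This vector involves only pairs with $\sigma_i$ as a member and pairs inside $\sigma_i$. Each coordinate thus occurs in at most two of these vectors. The only coordinate of $u_i'$ that can belong to $S_{j+1}(\theta_a)$ is the pair $\{\sigma_i,\sigma_a\}$.

Divide these $n-2$ indices into three sets. Let $A$ contain those for which $u_i'$ is the single coordinate $\{\sigma_i,\sigma_a\}$. Let $B$ contain those for which it is the single coordinate $\{\sigma_i,\sigma_b\}$. Let $C$ contain the rest.

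Now delete the coordinates of $S_{j+1}(\theta_a)$. The vectors indexed by $C$ remain nonzero, so their rank is at least $|C|/2$ by Lemma 1. Each vector indexed by $B$ retains a coordinate that occurs in none of the others. Since $r_j(\theta_a)$ is the dimension of the image of $X_{\theta_a}\cap S_j(\theta_a)$ under this deletion,

$$r_j(\theta_a)\ge|B|+|C|/2.$$

Symmetrically, $r_j(\theta_b)\ge|A|+|C|/2$. The two bounds sum to $n-2$, which proves (6).

*Induction.* For a region $\sigma$ of depth $j$, define

$$Q(\sigma)=\sum_{\theta\in G\cap\sigma}z^{r_j(\theta)+\dots+r_{d-1}(\theta)}.$$

This is at most one for a singleton. If $j<d$, choose in each subregion that meets $G$ a member of $G$ minimizing $r_j$. By (6), the $n$-th smallest of these minima is at least $\lfloor(n-1)/2\rfloor$. Hence $Q(\sigma)$ is at most $K$ times the largest value of $Q$ on a subregion. Thus $Q(\Theta)\le K^d$, and (5) proves (4).

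If $M\ge3$ and $\lambda>1$, then $K<M$, which gives exponential decay. Finally, take $\lambda=1+1/\log M$. The inequality $1-2^{-y}\ge y/2$ on $[0,1]$ gives $K\le2/(1-z)\le4\log M$. Since $M^{-1/\lambda}\le2/M$, we obtain $(K/M)^{1/\lambda}\le8(\log M)/M\le8v(M)$. ∎

Treating the levels separately need not be optimal. For ternary partitions it gives $(5/6)^d$, but the true exponential rate is that of the upper bound.

**Theorem 4** *Let $\beta\approx0.1403$ be the solution in $(0,1/2)$ of*

$$-\beta\log\beta-(1-\beta)\log(1-\beta)=\log(3/2).$$

*Then*

$$2^{-\beta d-O(\sqrt d)}\le V(3,d)\le2^{-\beta d}.$$

*Proof:* Put $w=\beta/(1-\beta)<1/2$. The equation for $\beta$ is equivalent to

$$(2+2w)/3=w^\beta.\tag{7}$$

Taking $\lambda=\log(1/w)$ in (4) gives the upper bound.

For the lower bound, we first allow repeated labels. Build a decision tree in $d$ stages. At each node that begins a stage, order the three subregions of the current region uniformly and independently. Compare the first with the second, compare the winner with the third, and continue in the final winner.

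A stage has four outcomes. Call the two in which the third subregion wins *late*. Give weight $w^\ell$ to a leaf with $\ell$ late outcomes. For each solution, keep one of its leaves, chosen with probability proportional to weight, and prune the others. The result is a random comparison tree. We analyze this weighted choice by Jensen's inequality, as in Yassaee, Aref, and Gohari (2013).

Fix a strict problem. Before pruning, its path ends at a leaf labelled $\theta_{opt}$. By Theorem 1(a), it suffices to bound from below the probability that this leaf is kept. The indicators $\xi_1,\dots,\xi_d$ of late outcomes on the path are independent, with mean $1/3$. Put

$$Y_j=\sum_{i>j}(\xi_i-\beta),\qquad0\le j\le d.$$

Condition on the orders along this path. Any other leaf labelled $\theta_{opt}$ first departs from it at some stage $j$, by taking the other late outcome. For each fixed sequence of subsequent outcomes, the final label is uniform over $3^{d-j}$ solutions. By (7), the continuations that end at $\theta_{opt}$ have expected total weight

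$$\bigl((2+2w)/3\bigr)^{d-j}=w^{\beta(d-j)}.$$

The total weight of the leaves labelled $\theta_{opt}$, divided by the weight of the leaf actually reached, therefore has conditional mean at most $1+\sum_{j=1}^dw^{-Y_j}$. Let $\mathcal A$ be the event that $|Y_j|\le\sqrt d$ for all $j$. On $\mathcal A$, Jensen's inequality shows that the leaf is kept with conditional probability at least $w^{\sqrt d}/(d+1)$.

If the $\xi_i$ had mean $\beta$, Kolmogorov's maximal inequality would give $\mathcal A$ probability at least $3/4$. On $\mathcal A$, the likelihood ratio of mean $1/3$ to mean $\beta$ is $2^{-\beta d+O(\sqrt d)}$, because

$$\beta\log(3\beta)+(1-\beta)\log\frac{3(1-\beta)}2=\beta.$$

Hence $P[\mathcal A]\ge2^{-\beta d-O(\sqrt d)}$, and the lower bound follows. ∎

### 3.4 Overlapping and Surrounding Regions

We close by considering two other readings of the pairwise condition.

As printed, the condition also covers a good valid region that contains the other region. Under exhaustive sampling, $\mathcal D_\sigma=\sigma$, this version still cannot guarantee more than $v(M)$ at any depth. To see this, place one contender in each region of depth one, and give the contenders the laws (2) for $d=1$. Let every other solution return a larger constant. Each good region then has a positive margin over each valid region that is not good. The proof of Theorem 1(b) applies unchanged. After the leaves of non-contenders are pruned, so does the upper bound in Theorem 2.

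The proof sketch of Ólafsson and Shi (1999) also applies the condition to *surrounding regions* $\Theta\setminus\sigma$, which are generally not valid. Positive margins for those comparisons are a substantially stronger assumption. A tree can then test each singleton against its complement in turn, and the construction in Theorem 1(a) converges with probability one. The NP rule itself, however, still needs a pairwise probability greater than one half.

In state $\sigma$, that rule estimates each subregion and the surrounding region, if it is nonempty. It moves to the best subregion, or to the parent of $\sigma$ if the surrounding region is best. A singleton serves as its own only subregion.

**Theorem 5** *Fix $M\ge2$ and $p\in(1/2,1)$. Consider problems and sampling schemes with the following properties in every NP state. The estimates are independent and almost surely distinct, each is smallest with positive probability, and the good region beats each other region with probability at least $p$. The NP method converges almost surely to $\theta_{opt}$ for all such problems and schemes, at all depths, if and only if*

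$$p^M+p\ge1.$$

*Proof:* The chain is irreducible and moves on a tree, so it is reversible. Let $\pi$ be its stationary law, and let $\sigma_0,\dots,\sigma_n$ be the path from another singleton to $\{\theta_{opt}\}$. Then

$$\frac{\pi(\sigma_n)}{\pi(\sigma_0)}=\frac{P(\sigma_0,\sigma_1)}{P(\sigma_n,\sigma_{n-1})}\prod_{i=1}^{n-1}\frac{P(\sigma_i,\sigma_{i+1})}{P(\sigma_i,\sigma_{i-1})}.\tag{8}$$

The good region has at most $M$ rivals. Given its estimate, the events that it beats them are independent, with probabilities that are nonincreasing in that estimate. By Chebyshev's association inequality, it beats them all with probability at least $p^M$. Any particular rival is best with probability at most $1-p$.

If $p^M\ge1-p$, each factor in the product in (8) is therefore at least one. The first ratio is at least $p/(1-p)>1$. Thus $\theta_{opt}$ has strictly the largest visit frequency among the solutions.

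Conversely, suppose that $p^M+p<1$, and choose $\rho>p$ with $\rho^M+\rho<1$. Let $L_t(\theta_{opt})=0$. For every other $\phi$, let $L_t(\phi)$ equal $c_\phi$ with probability $\rho$ and $-c_\phi$ otherwise, where the $c_\phi$ are distinct and positive. Let $J$ be the mean. Place the solution $\psi$ with the largest $c_\phi$ in a different depth-one region from $\theta_{opt}$.

Sample one point from each region, with weights $1$ for $\theta_{opt}$, $\varepsilon$ for $\psi$, and $\varepsilon^2$ for the others. The hypotheses hold for small $\varepsilon>0$. Take $\sigma_0=\{\psi\}$ and let $\varepsilon\to0$. The first ratio in (8) tends to $\rho/(1-\rho)$. The factor at $\Theta$ tends to $\rho^{M-1}/(1-\rho)$, and each of the other $2d-2$ factors tends to $\rho^M/(1-\rho)$. So (8) tends to

$$\frac1{1-\rho}\left(\frac{\rho^M}{1-\rho}\right)^{2d-1},$$

which is less than one for large $d$. For such $d$ and small $\varepsilon$, the solution $\psi$ is eventually visited more often than the optimum. ∎

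For bisection the threshold is $(\sqrt5-1)/2\approx0.618$. For small $\varepsilon$, the example satisfies the pairwise condition for disjoint, overlapping and surrounding regions alike. Theorem 1 of Ólafsson and Shi (1999), which does not restrict the sampling scheme, therefore fails under each of these readings.

## 4 CONCLUSIONS

On strict problems, a finite-state search with bounded effort and the visit-count estimator can guarantee convergence only when the partition is binary. We have found the optimal guarantee exactly at depth one, and its exponential rate exactly for ternary partitions. For $M\ge4$ the exact rate remains open.

The hard problems have small margins that depend on the method, as the pairwise condition permits. The upper bounds on $V(M,d)$ do not cover a known positive lower bound on the margins, effort that grows with the iteration count, or estimators that accumulate the comparison results. The methods attaining our lower bounds establish what is possible in the limit, and we make no claim about their speed.
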